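\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wid}{wid}

\title{Model Reconstruction From Counterfactuals Without\\
Convexity or Smoothness: Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counterfactual explanation shows a rejected user the nearest input that a classifier would accept, and so leaks information about the classifier. Dissanayake and Dutta showed that $n$ such explanations reconstruct a classifier on $[0,1]^d$ with asymptotic error $O(n^{-2/(d-1)})$ if its decision boundary is convex and twice continuously differentiable. We remove both assumptions. Let the favorable region be any union of $k$ closed convex sets, which may overlap, have corners, or leave arbitrarily thin gaps. For fixed $k$, we prove that the minimax error under uniformly random queries has order $n^{-2/(d-1)}$ for $d\ge5$ and order $n^{-4/5}$ for $d=3$. Up to logarithmic factors, it is $n^{-2/3}$ for $d=4$ and $n^{-1}$ for $d=2$. The bounds hold for every $n\ge2$, with constants that depend only on $d$ and $k$. For $d\ge5$, adaptive queries cannot improve the rate. We also obtain the rate $n^{-2/(d-1)}$ in every dimension for smooth non-convex boundaries in the interior of the cube, and we extend the main guarantee to counterfactuals that are only approximately closest.
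\end{abstract}

\section{Introduction}

Counterfactual explanations tell a user how to change an input so as to obtain a favorable decision \citep{wachter}. Someone who collects many of them can build a surrogate of the model that issued them \citep{aivodji,wang}. A provider therefore needs to know how fast the error of the best surrogate decreases with the number of queries.

\citet[Theorem 3.2]{dd} gave an answer for a convex favorable region with a $C^2$ boundary. Each closest counterfactual then yields a supporting hyperplane. By a theorem of \citet{br}, the polytope cut out by $n$ such hyperplanes has expected error $O(n^{-2/(d-1)})$ as $n\to\infty$, with a constant that depends on the target. In their Remark 3.3, Dissanayake and Dutta single out boundaries that are neither convex nor concave as a much harder case.

There are two obstacles. Without convexity, a tangent hyperplane constrains the model only in a neighborhood of unknown size. Moreover, a part of the boundary that lies in a crevice attracts few counterfactuals, because few queries are closer to it than to the opposite wall. We show that the second effect changes the worst-case rate exactly when $d\le4$. Our contributions are as follows.

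\begin{itemize}[leftmargin=0cm,itemsep=0.1cm]
\item[] \textbf{Guarantees without convexity or smoothness:} For every union of $k$ convex sets we bound the reconstruction error in terms of $n$, $d$ and $k$ alone (Theorem~\ref{thm:main}). The surrogate needs only the distance from each rejected query to its counterfactual.

\item[] \textbf{Lower bounds for all strategies:} The dependence on $n$ is optimal for $d=3$ and $d\ge5$, and optimal up to logarithms for $d=2,4$ (Theorem~\ref{thm:lower}).

\item[] \textbf{Smooth boundaries and inexact counterfactuals:} A one-sided rolling ball condition gives the rate $n^{-2/(d-1)}$ for all $d\ge2$, again without convexity (Theorem~\ref{thm:smooth}). An additive error $\eta$ in the counterfactual cost adds at most $4dk\eta$ to the main bound (Corollary~\ref{cor:approx}).
\end{itemize}

\noindent\textbf{\textit{Related Works:}}
The closest work is \citet{dd}. It also gives a success probability for ReLU networks, expressed through the smallest volume of queries that lead to a boundary cell. That volume depends on the target and can be arbitrarily small. Later guarantees concern exact extraction of tree models \citep{khouna} and of linear models \citep{otto}, while \citet{zhao} build surrogates from Wasserstein barycenters. Similar oracles appear in learning from contrastive examples \citep{mansouri} and in recovering finite sets from nearest-neighbor queries \citep{black}. We know of no earlier minimax rate for the model classes studied here. For comparison, the classical rate for estimating a convex set from uniform samples, without counterfactuals, is $n^{-2/(d+1)}$ \citep[see][]{brunel}.

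Our proofs adapt several known ideas. The cells we use are variants of Macbeath regions, and we cover with them in the manner of \citet{bl}. \citet{aadm,adm} count small Macbeath regions of one convex body by passing to its polar. Lemma~\ref{lem:laplace} is a localized functional version of that count, and we prove it with the logarithmic Laplace transform as used by \citet{klartag}. Lemma~\ref{lem:aligned} rests on a weak-type form of the inequality of \citet{glaeser}; compare \citet{gg}. Random points that hit all large convex sets are also used by \citet{bonito} to recover convex functions. The lower bounds use Assouad's hypercube method with disjoint caps.

\section{Preliminaries}

\textbf{Notations:} Let $d\ge2$ and $Q=[0,1]^d$. We write $V$ for $d$-dimensional volume, $\|\cdot\|$ for the Euclidean norm and $B(x,s)$ for an open ball. A classifier is identified with its \emph{favorable region}, a nonempty closed set $M\subseteq Q$. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ from here on, depend only on $d$. A \emph{dyadic} number is an integer power of $2$.

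\begin{definition}[Closest Counterfactual]
A closest counterfactual of $x\in Q\setminus M$ is a point $w\in M$ with $\|x-w\|=\dist(x,M)$. The \emph{counterfactual ball} of $x$ is $B(x,\|x-w\|)$.
\end{definition}

\begin{definition}[Model Class]
$\mathcal M_k$ is the family of nonempty unions of at most $k$ compact convex subsets of $Q$.
\end{definition}

The convex parts may be arbitrarily complex. For example, $\mathcal M_k$ contains every nonempty sublevel set in $Q$ of a minimum of $k$ input-convex networks, whatever their sizes.

\medskip\noindent\textbf{Problem Setting:} Unless stated otherwise, the user makes $n$ independent uniform queries in $Q$. Each query returns its label, and each rejected query also returns a closest counterfactual. The user then outputs a surrogate region $\hat M$. Its expected fidelity on uniform reference data is $1-\E V(M\triangle\hat M)$, so we call $\E V(M\triangle\hat M)$ the \emph{error}.

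\begin{definition}[Admissible Set]
A subset of $Q$ is admissible if it is disjoint from the counterfactual balls of all rejected queries.
\end{definition}

The target $M$ is always admissible, as noted by \citet[Appendix A.1]{dd}.

\medskip\noindent\textbf{Background on Convex Geometry:} We use John's theorem: every convex body in $\R^d$ contains an ellipsoid whose $d$-fold dilate about its center contains the body. We also use the following published results.

\begin{fact}[\citealp{bkp}]\label{fact:helly}
Let finitely many convex bodies in $\R^d$ have an intersection of volume $v>0$. Then some subfamily of at most $2d$ of them has an intersection of volume at most $Cv$.
\end{fact}

\begin{fact}[{\citealp[Theorem 5.14]{lv}}]\label{fact:lc}
Let $p$ be a log-concave density on $\R^d$ with mean $y$ and covariance $\Sigma$. Then $\sup p\le Cp(y)$, and $p(y+z)\ge e^{-1/2}p(y)$ whenever $\|\Sigma^{-1/2}z\|\le c$.
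\end{fact}

\begin{fact}[\citealp{hw}]\label{fact:net}
Draw $N$ independent points from a probability measure on $\R^d$. The probability that some ellipsoid of measure greater than $s$ contains none of them is at most $C(2+N)^Ce^{-cNs}$.
\end{fact}

\begin{fact}[\citealp{kneser}]\label{fact:kneser}
For a nonempty bounded set $A\subset\R^d$, the function $s\mapsto s^{-d}V\{\dist(\cdot,A)<s\}$ is non-increasing on $(0,\infty)$.
\end{fact}

\section{Main Results}

We begin with the guarantee for $\mathcal M_k$ and its optimality. We then turn to smooth boundaries and to inexact counterfactuals. The proofs are in Appendix~\ref{app}.

\subsection{Unions of convex regions and closest counterfactuals}

Let $\hat M_n$ be an \emph{admissible member of $\mathcal M_k$ of largest volume}, with ties broken measurably. It exists by Blaschke's selection theorem, since admissibility passes to Hausdorff limits and volume is upper semicontinuous. Define
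\[
R_d(n)=\begin{cases}
n^{-1}\log^7 n,& d=2,\\
n^{-4/5},& d=3,\\
n^{-2/3}\log n,& d=4,\\
n^{-2/(d-1)},& d\ge5.
\end{cases}
\]

\begin{theorem}\label{thm:main}
For all $k\ge1$, $n\ge2$ and $M\in\mathcal M_k$,
\[
\E V(M\triangle\hat M_n)\le C\,k^{2d+3}R_d(n).
\]
For $k=1$, the same bound holds for the polytope $P_n$ of \citet{dd}, which is the intersection of $Q$ with the half-spaces $\{y:\ip{y-w}{x-w}\le0\}$ over all pairs $(x,w)$ of a rejected query and its counterfactual.
\end{theorem}

Since $\hat M_n$ is at least as large as $M$, it suffices to bound the volume by which an admissible convex set can protrude from $M$. We do so by measuring, at each rejected point, how many queries can detect a protrusion there.

Let $K_1,K_2,\dots$ be the nonempty convex parts of $M$ together with the $2d$ facets of $Q$. Put
\[
U=Q\setminus\bigcup_lK_l,\qquad f_l=\dist(\cdot,K_l),\qquad \nu_l=\nabla f_l .
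\]
Each $f_l$ is convex and $1$-Lipschitz on $\R^d$, and $\nu_l$ is a continuous unit vector field off $K_l$. The sets $U$ and $Q\setminus M$ differ by a null set.

\begin{definition}[Cell, Clearance and Exposure]
For $y\in U$, let $h(y)=\min_lf_l(y)$, and let $i$ be the first index that attains this minimum. The \emph{cell} of $y$ is the origin-symmetric convex body
\[
E(y)=\bigcap_lE_l(y),\qquad E_l(y)=\{z:\ f_l(y+z)\le2f_l(y),\ f_l(y-z)\le2f_l(y)\}.
\]
The \emph{clearance} and the \emph{exposure} of $y$ are
\[
r(y)=\min_{l:\,\nu_l(y)\ne\nu_i(y)}\frac{2f_l(y)}{1-\ip{\nu_l(y)}{\nu_i(y)}},
\qquad q(y)=\frac{r(y)}{h(y)}\,V(E(y)).
\]
\end{definition}

Opposite facets have opposite normals, so $r$ is well defined, and clearly $r\ge h$. Up to a constant, $q(y)$ is the volume of a tube of queries whose counterfactual balls reach into $y+\frac12E(y)$. The next two lemmas reduce the error to the distribution of the exposure and then bound that distribution. Write $\chi(s)=\log(2+s)/(1+s)$, a decreasing function on $[0,\infty)$.

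\begin{lemma}\label{lem:cover}
With the supremum taken over all admissible compact convex sets $L$,
\[
\E\sup_LV(L\setminus M)\lesssim\sum_{\text{dyadic }\epsilon\le C}V\{y\in U:q(y)\le\epsilon\}\,\chi(n\epsilon).
\]
\end{lemma}

\begin{lemma}\label{lem:dist}
For every $\epsilon>0$, we have $V\{y\in U:q(y)\le\epsilon\}\lesssim k^{2d+2}\omega_d(\epsilon)$, where
\[
\omega_2=\epsilon\log^5(2+1/\epsilon),\quad
\omega_3=\epsilon^{4/5},\quad
\omega_4=\epsilon^{2/3}\log(2+1/\epsilon),\quad
\omega_d=\epsilon^{2/(d-1)}\ \ (d\ge5).
\]
\end{lemma}

Lemma~\ref{lem:dist} is the main step. Its difficult case is that of two parts facing each other across a thin gap, where many points have small clearance. We show that most such points have cells that are long in the directions of the gap, and that this compensates for the small clearance.

\subsection{Lower bounds for arbitrary strategies}

\begin{theorem}\label{thm:lower}
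For every $n\ge2$ and every possibly randomized strategy, some convex target $M\in\mathcal M_1$ has error at least
\[
c\,n^{-1}\ \ (d=2),\qquad c\,n^{-4/5}\ \ (d=3),\qquad
c\,\Bigl(\frac{\log n}{n}\Bigr)^{2/3}\ \ (d=4),\qquad c\,n^{-2/(d-1)}\ \ (d\ge5).
\]
If the $n$ queries may be chosen adaptively, the lower bound $c\,n^{-2/(d-1)}$ holds for every $d\ge2$.
\end{theorem}

Thus, under uniform queries, the rate $n^{-2/(d-1)}$ is attainable uniformly over $\mathcal M_k$ if and only if $d\ge5$. The threshold comes from a competition between two sources of error. A curved piece of boundary forces error $n^{-2/(d-1)}$, while a curved crevice of codimension two forces error $n^{-4/(d+2)}$. The exponents agree at $d=4$.

\subsection{Smooth non-convex boundaries and closest counterfactuals}

When there are no crevices, the faster rate holds in low dimensions too.

\begin{definition}[Rolling Condition]
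Let $0<\tau\le1/2$. The target $M$ is $\tau$-rolling if for each $y\in Q$ with $0<\dist(y,M)<\tau$ there is a ball $B(o,\tau)\subseteq Q\setminus M$ with $\|y-o\|=\tau-\dist(y,M)$.
\end{definition}

By the tubular neighborhood theorem, this holds for some $\tau$ whenever the decision boundary is a closed $C^2$ hypersurface in the interior of $Q$, whatever its shape. It also holds for every convex $M$ at distance at least $2\tau$ from $\partial Q$.

\begin{theorem}\label{thm:smooth}
Let $\check M_n$ be $Q$ with all the counterfactual balls removed. If $M$ is $\tau$-rolling, then for all $d\ge2$ and $n\ge1$,
\[
\E V(M\triangle\check M_n)\le C\,(n\tau^d)^{-2/(d-1)}.
\]
For $\tau\le1/8$, every strategy, even an adaptive one, has error at least $c\,n^{-2/(d-1)}$ on some $\tau$-rolling target.
\end{theorem}

\begin{remark}[Comparison With the Convex Smooth Case]
For convex $M$ we have $M\subseteq P_n\subseteq\check M_n$. Theorem~\ref{thm:smooth} therefore contains the bound of \citet{dd} for uniform queries and targets in the interior of $Q$.

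Some condition on position is needed, even for a fixed smooth target. Let $M$ be the disc inscribed in $[0,1]^2$, and take the sector of half-angle $s=n^{-1/3}$ at its center around a point of tangency. This sector meets $Q\setminus M$ in a set of area $\asymp1/n$, which contains no query with probability at least $c$. On that event $P_n$ contains the part of $Q\setminus M$ in the sector of half-angle $s/2$. Its error is therefore at least $c/n$, and not $O(n^{-2})$.
\end{remark}

\begin{remark}[Other Query Distributions]
Suppose the queries are i.i.d.\ with density at least $p\in(0,1]$ on $Q\setminus M$, and $pn\ge2$. Then both upper bounds hold with $pn$ in place of $n$. To see this, discard queries at random so that the retained ones have density exactly $p$ on $Q\setminus M$. The proofs use only that the queries in a subset of $Q\setminus M$ are binomial in number and uniform in position.
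\end{remark}

\subsection{Approximately closest counterfactuals}

Suppose that a rejected query $x$ receives a point $w\in M$, possibly chosen by an adversary, with $\|x-w\|\le\dist(x,M)+\eta$ for a known $\eta\ge0$. Let $\hat M_{n,\eta}$ have the largest volume among the unions of at most $k$ compact convex sets $L\subseteq Q$ that each satisfy
\begin{equation}\label{eq:relaxed}
x\notin\operatorname{int}L\quad\text{and}\quad\dist(x,L)\ge\|x-w\|-\eta
\qquad\text{for all returned pairs }(x,w).
\end{equation}
These conditions also pass to Hausdorff limits, so a maximizer exists.

\begin{corollary}\label{cor:approx}
For $n\ge2$ and $M\in\mathcal M_k$, we have $\E V(M\triangle\hat M_{n,\eta})\le Ck^{2d+3}R_d(n)+4dk\eta$.
\end{corollary}

\section{Conclusion}

For $d\ge5$, the reconstruction rate known for smooth convex boundaries holds uniformly over unions of a fixed number of arbitrary convex sets, and it is optimal. For $d\le4$, crevices in the unfavorable region slow the worst-case rate, and we determine the resulting exponents. For smooth boundaries inside the cube, convexity is unnecessary in every dimension.

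\medskip\noindent\textbf{Limitations and Future Work:} Our upper and lower bounds differ by a factor $\log^{1/3}n$ for $d=4$ and $\log^7n$ for $d=2$. We have not optimized the dependence on $k$ or $d$. The surrogates $P_n$ and $\check M_n$ can be evaluated in time proportional to $nd$, but we give no efficient algorithm for $\hat M_n$, which also needs an upper bound on $k$. The analysis is specific to Euclidean cost, and we report no experiments.

\medskip\noindent\textbf{Broader Impact:} The surrogates $\hat M_n$ and $\check M_n$ use only the cost of each counterfactual. Releasing that cost while withholding the counterfactual itself therefore does not change the worst-case exponent of model extraction for these classes.

\appendix
\section{Proof of Theoretical Results}\label{app}

\subsection{Proof of Lemma \ref{lem:cover}}

For $y\in U$, $z\in E(y)$ and $0\le\theta\le1$, convexity of $f_l$ gives
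\begin{equation}\label{eq:cell}
|\ip{\nu_l(y)}{z}|\le f_l(y),\qquad
(1-\theta)f_l(y)\le f_l(y+\theta z)\le(1+\theta)f_l(y).
\end{equation}
The facets of $Q$ are among the $K_l$, so a connected set that meets $U$ and misses every $K_l$ lies in $U$. In particular $y+\frac12E(y)\subset U$. We first compare nearby cells, and then bound the protrusion into one cell.

\begin{lemma}\label{lem:engulf}
If $y\in U$ and $y'\in y+\frac14E(y)$, then $\frac14E(y)\subseteq E(y')\subseteq2E(y)$.
\end{lemma}
\begin{proof}
For $z\in E(y)$, \eqref{eq:cell} gives $f_l(y'\pm z/4)\le\frac32f_l(y)\le2f_l(y')$. For $z\in E(y')$,
\[
f_l(y\pm z/2)\le\tfrac12f_l(y'\pm z)+\tfrac12f_l(2y-y')
\le f_l(y')+\tfrac58f_l(y)\le2f_l(y).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:one}
For $x\in U$, we have $q(x)\lesssim1$ and
\[
\E\sup_LV\bigl(L\cap(x+\tfrac12E(x))\bigr)\lesssim V(E(x))\,\chi(nq(x)),
\]
where $L$ ranges over admissible compact convex sets.
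\end{lemma}
\begin{proof}
Evaluate $h,r,q,E,\nu_l$ at $x$, and put $\nu=\nu_i$. For $y\in x+\frac12E$, $0\le s\le r/5$ and every $l$, convexity, \eqref{eq:cell} and the definition of $r$ give
\begin{equation}\label{eq:tube}
f_l(y+s\nu)\ge\tfrac12f_l(x)+s\ip{\nu_l}{\nu}
\ge s+f_l(x)\Bigl(\frac12-\frac{2s}{r}\Bigr)>s.
\end{equation}
Hence the convex tube $Z=x+\frac12E+[0,r/5]\nu$ lies in $U$.

The width of $\frac12E$ in direction $\nu$ is at most $h$. By Fubini's theorem, every convex $A\subseteq x+\frac12E$ therefore satisfies
\begin{equation}\label{eq:amplify}
V(A+[0,r/5]\nu)\ge\frac{r}{5h}V(A).
\end{equation}
Taking $A=x+\frac12E$ shows that $q\lesssim V(Z)\le1$. Conversely, $E$ contains $[-h,h]\nu$, so $Z$ is covered by $\lceil r/(5h)\rceil\le r/h$ translates of $E$. Thus $V(Z)\le q$.

Now let $A=L\cap(x+\frac12E)$ with $L$ admissible. By \eqref{eq:tube}, a query at $y+s\nu$ would have $y$ in its counterfactual ball. So the convex set $A+[0,r/5]\nu\subseteq Z$ contains no query.

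Let $X$ be the supremum of the volumes of query-free convex subsets of $Z$, and let $N$ be the number of queries in $Z$. John's theorem and Fact~\ref{fact:net} give $\E[X\mid N]\lesssim V(Z)\chi(N)$. The variable $N$ is binomial with mean $\mu=nV(Z)$, so Chernoff's bound gives $\E\chi(N)\le\chi(\mu/2)+e^{-\mu/8}\lesssim\chi(\mu)$. Hence $\E X\lesssim\log(2+nq)/n$. By \eqref{eq:amplify},
\[
\E\sup_LV(A)\le\frac{5h}{r}\,\E X\lesssim V(E)\frac{\log(2+nq)}{nq}.
\]
This proves the claim if $nq\ge1$. Otherwise use $V(A)\le V(E)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Put $\theta=1/80$ and $S(y)=y+\theta E(y)$. For dyadic $\epsilon$, let
\[
U_\epsilon=\Bigl\{y\in U:\ \epsilon/2<\sup_{S(y)}q\le\epsilon\Bigr\}.
\]
Since $q\lesssim1$, the sets $U_\epsilon$ with $\epsilon\le C$ cover $U$.

Fix $\epsilon$ and choose a maximal family of points $y_a\in U_\epsilon$ for which the sets $S(y_a)$ are disjoint. The family is countable and does not depend on the queries. Choose $x_a\in S(y_a)$ with $q(x_a)>\epsilon/2$.

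For $y\in U_\epsilon$, the set $S(y)$ meets some $S(y_a)$. Applying Lemma~\ref{lem:engulf} at a common point gives $E(y)\subseteq8E(y_a)$. The same lemma gives $E(y_a)\subseteq4E(x_a)$. Therefore
\[
y\in y_a+9\theta E(y_a)\subseteq x_a+10\theta E(y_a)\subseteq x_a+\tfrac12E(x_a).
\]
Also $E(x_a)\subseteq2E(y_a)$, and the disjoint sets $S(y_a)$ lie in $\{q\le\epsilon\}$. So $\sum_aV(E(x_a))\lesssim V\{q\le\epsilon\}$. Apply Lemma~\ref{lem:one} at each $x_a$, use $\chi(nq(x_a))\le2\chi(n\epsilon)$, and sum over $a$ and $\epsilon$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dist}}

The proof uses three auxiliary lemmas. The first limits how many points can have a small cell. The other two limit how many can have small clearance.

\begin{lemma}\label{lem:laplace}
Let $\Phi:\R^d\to\R$ be convex with $\Phi(x)\to\infty$ as $\|x\|\to\infty$, and put
\[
\Delta(y)=\{z:\Phi(y+z)+\Phi(y-z)-2\Phi(y)\le1\}.
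\]
Let $W$ be a Borel set and $v_1,\dots,v_d$ a basis with $\Phi(y\pm v_a)\le\Phi(y)+4d$ for all $y\in W$ and all $a$. Then
\[
\int_WV(\Delta(y))^{-2}\,dy\lesssim|\det(v_1,\dots,v_d)|^{-1}.
\]
\end{lemma}
\begin{proof}
Let $\Psi(\xi)=\log\int e^{\ip{\xi}{x}-\Phi(x)}dx$. The convex set $\{\Psi<\infty\}$ contains $0$. It is open because integrable log-concave functions decay exponentially. On this set, $\nabla\Psi(\xi)$ and $\nabla^2\Psi(\xi)$ are the mean and the positive definite covariance of the density $p_\xi\propto e^{\ip{\xi}{\cdot}-\Phi}$.

For each $y$, the function $\Psi(\xi)-\ip{\xi}{y}$ is lower semicontinuous by Fatou's lemma. It tends to infinity with $\|\xi\|$, as is seen by integrating over $B(y,1)$ only. It therefore has a minimizer $\xi(y)$. Thus $\nabla\Psi$ is a diffeomorphism onto $\R^d$ with inverse $y\mapsto\xi(y)$.

Put $\Sigma(y)=\nabla^2\Psi(\xi(y))$. The second part of Fact~\ref{fact:lc} gives $\Sigma(y)^{1/2}B(0,c)\subseteq\Delta(y)$. Changing variables,
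\[
\int_WV(\Delta(y))^{-2}dy\lesssim\int_W\frac{dy}{\det\Sigma(y)}=V(\xi(W)).
\]
For $y\in W$, the first part of Fact~\ref{fact:lc} gives $\pm\ip{\xi(y)}{v_a}\le\Phi(y\pm v_a)-\Phi(y)+C\lesssim1$. So $\xi(W)$ lies in a parallelepiped of volume $\lesssim|\det(v_1,\dots,v_d)|^{-1}$.
\end{proof}

In the next two lemmas, $K,K'\subseteq Q$ are nonempty compact convex sets, $f=\dist(\cdot,K)$ and $g=\dist(\cdot,K')$.

\begin{lemma}\label{lem:aligned}
Let $\beta(y)$ be the angle between $\nabla f(y)$ and $\nabla g(y)$. For $0<h\le1$ and $\rho>0$,
\[
V\{y:\ 0<f(y)\le h,\ \ 0<g(y)\le\rho\sin^2\beta(y)\}\lesssim h\rho.
\]
\end{lemma}
\begin{proof}
At a point of this set, write $\nu=\nabla f$ and $\mu=\nabla g$, with coordinates $\nu^a$ and $\mu^a$. Choose $a$ with $|\nu^a|\ge d^{-1/2}$. The vector $\nu^a\mu-\mu^a\nu$ has norm at least $|\nu^a|\sin\beta$, so some $b\ne a$ satisfies $|\nu^a\mu^b-\mu^a\nu^b|\ge(\sin\beta)/d$. It suffices to bound the part $S$ of the set on which a fixed pair $(a,b)$ has these properties.

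Fix a plane $\Pi$ parallel to the coordinate axes $a$ and $b$, and a level set of $f$ in $\Pi$ that meets $S$. This level is positive and exceeds $\min_\Pi f$, so the level set is a closed convex $C^1$ curve. Parametrize it periodically by arclength as $\gamma$, and let $\psi=g\circ\gamma\ge0$. At points of $S$ we have $|\psi'|\ge(\sin\beta)/d$, and hence
\begin{equation}\label{eq:glaeser}
0<\psi\le R(\psi')^2,\qquad R=d^2\rho.
\end{equation}

The curvature measure $\kappa=\|\gamma''\|$ has mass $2\pi$ per period. The function $\psi$ is a supremum of functions $\ip{\zeta}{\gamma}+\text{const}$ with $\|\zeta\|\le1$. Each of these becomes convex after adding a fixed second antiderivative of $\kappa$, so the same is true of $\psi$. Thus $\psi''\ge-\kappa$ as measures. Since $\psi''$ has total mass zero per period, its positive part $\sigma$ has mass at most $2\pi$ per period.

Suppose \eqref{eq:glaeser} holds at $s$, and orient the curve so that $\psi'(s)=-m<0$. The derivative cannot stay below $-m/2$ on $[s,s+2Rm]$, since $\psi$ would become negative. Nor can it do so over a full period. Hence some arc through $s$ of length at most $2Rm$ has $\sigma$-mass at least $m/2$. The uncentered maximal function of $\sigma$ at $s$ is therefore at least $1/(4R)$. By the Hardy--Littlewood weak-type inequality on the circle, such $s$ form a set of length $\lesssim R$.

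The gradient of $f$ within $\Pi$ has norm at least $d^{-1/2}$ on $S$. By the coarea formula, $S\cap\Pi$ has area $\lesssim h\rho$. Finally, $S$ lies within distance $1$ of $Q$, so integrating over the parallel planes proves the lemma.
\end{proof}

\begin{lemma}\label{lem:opposed}
For a unit vector $u$, let
\[
D=\{y\in Q\setminus(K\cup K'):\ \ip{\nabla f(y)}{u}\ge\tfrac12,\ \ip{\nabla g(y)}{u}\le-\tfrac12\},
\]
and let $D_\rho=\{y\in D:f(y)\le\rho,\ g(y)\le\rho\}$. There is a linear hyperplane $H$ with the following property. For all nonzero $v\in H$ and all $\rho>0$, the orthogonal projection of $D_\rho$ onto $v^\perp$ has $(d-1)$-dimensional volume $\lesssim\rho$.
\end{lemma}
\begin{proof}
We may assume $D\ne\emptyset$. Use orthonormal coordinates $(x,z)\in\R^{d-1}\times\R$ with $u$ vertical, and write $|A|$ for the volume of $A\subset\R^{d-1}$.

\emph{Step 1: two graphs.} For $y\in D$, the supporting hyperplane of $K$ with outer normal $\nabla f(y)$ is the graph of a $2$-Lipschitz affine function. It lies above $K$ and strictly below $y$. Let $F$ be the infimum of these functions over $y\in D$. Then $F$ is concave and $2$-Lipschitz, and $K$ lies on or below its graph. Comparing $y=(x,z)\in D$ with its nearest point in $K$ gives $0<z-F(x)\le3f(y)$. In the same way, $K'$ yields a convex $2$-Lipschitz function $G$ with $0<G(x)-z\le3g(y)$ on $D$.

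Add $5\dist(x,B(0,\sqrt d))$ to $G$, which changes nothing over $Q$, and put $\Gamma=G-F$. This function is convex. It is positive at some point of norm at most $\sqrt d$, so $\Gamma(x)\ge\|x\|-9\sqrt d$.

Let $x_0$ minimize $\Gamma$, and put $s=-\Gamma(x_0)$, which may have either sign. By optimality, some vector $\zeta$ is both a supergradient of $F$ and a subgradient of $G$ at $x_0$. In particular $\|\zeta\|\le2$. The functions
\[
\phi(x)=F(x_0)+\ip{\zeta}{x-x_0}-F(x),\qquad
\psi(x)=G(x)-G(x_0)-\ip{\zeta}{x-x_0}
\]
are convex and nonnegative, and $\phi+\psi=\Gamma+s$. We take $H=\{(x,\ip{\zeta}{x}):x\in\R^{d-1}\}$.

It suffices to treat $\rho\le1$ with $D_\rho\ne\emptyset$. Put $\delta=7\rho$, $\Omega=\{\Gamma\le\delta\}$ and $A=\{0<\Gamma\le\delta\}$. Then $s+\delta>0$, the set $\Omega$ is a convex body of diameter $\lesssim1$, and
\begin{equation}\label{eq:between}
D_\rho\subseteq\{(x,z):\ x\in A,\ F(x)<z<F(x)+\delta\}.
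\end{equation}

\emph{Step 2: for every unit vector $e\in\R^{d-1}$,}
\begin{equation}\label{eq:variation}
\int_A|\partial_e\phi|\lesssim\delta.
\end{equation}
Write $\wid(\xi)=\max_{x,x'\in\Omega}\ip{\xi}{x-x'}$. Let $x,x'\in\Omega$, with $\phi$ and $\psi$ differentiable at $x$. Both functions take values in $[0,s+\delta]$ on $\Omega$, so convexity gives
\begin{align*}
\ip{\nabla\phi(x)}{x'-x}&\le s+\delta,\\
\ip{\nabla\phi(x)}{x-x'}&=\ip{\nabla\Gamma(x)}{x-x'}+\ip{\nabla\psi(x)}{x'-x}
\le\wid(\nabla\Gamma(x))+s+\delta.
\end{align*}
Thus $\wid(\nabla\phi)\le2(s+\delta)+\wid(\nabla\Gamma)$ almost everywhere on $\Omega$. We integrate each term over $A$.

First, $(s+\delta)|A|\lesssim\delta|\Omega|$. This is clear if $s\le0$. If $s>0$, then $\{\Gamma\le0\}$ contains the copy of $\Omega$ scaled about $x_0$ by $s/(s+\delta)$, so $|A|\le(d-1)\frac{\delta}{s+\delta}|\Omega|$.

Second, $\int_A\wid(\nabla\Gamma)\lesssim\delta|\Omega|$. This inequality is invariant under affine changes of $x$, so by John's theorem we may assume $B(0,1)\subseteq\Omega\subseteq B(0,d)$ when proving it. Then $\wid(\nabla\Gamma)\le2d\sum_a|\partial_a\Gamma|$. On each line parallel to axis $a$, the convex function $\Gamma$ has variation at most $2\delta$ over $A$, and Fubini's theorem gives the inequality.

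Hence $\int_A\wid(\nabla\phi)\lesssim\delta|\Omega|$. Since $\Omega$ has diameter $\lesssim1$, it has a chord parallel to $e$ of length at least $c|\Omega|$. Therefore $|\partial_e\phi|\lesssim\wid(\nabla\phi)/|\Omega|$, and \eqref{eq:variation} follows.

\emph{Step 3: the projection.} Rescale $v$ so that $v=(e,\ip{\zeta}{e})$ with $\|e\|=1$. Lines parallel to $v$ are parametrized by the component of $x$ orthogonal to $e$ together with the number $z-\ip{\zeta}{x}$. As $\|\zeta\|\le2$, Lebesgue measure in these parameters is comparable to that on $v^\perp$.

By \eqref{eq:between}, on $D_\rho$ the number $z-\ip{\zeta}{x}$ lies in an interval of length $\delta$ whose left endpoint is a constant minus $\phi(x)$. A line $\ell$ parallel to $e$ meets $A$ in at most two intervals. So the values taken over $x\in\ell$ form a set of length at most $2\delta+\int_{A\cap\ell}|\partial_e\phi|$. Integrate over the lines $\ell$ that meet $\Omega$ and use \eqref{eq:variation}.
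\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dist}]
The claim is trivial for $\epsilon>1/2$, so let $\epsilon\le1/2$.

\emph{Step 1: fixing the relevant parts.} Take $y$ with $q(y)\le\epsilon$. Let $i$ be the index in the definition of $h(y)$, and let $j$ attain the minimum in $r(y)$. By Fact~\ref{fact:helly}, there is an index set $J$ with $1\le|J|\le2d$ such that $E_J(y)=\bigcap_{l\in J}E_l(y)$ satisfies
\begin{equation}\label{eq:small}
V(E_J(y))\lesssim\epsilon\,h(y)/r(y).
\end{equation}
The body $E_J(y)$ contains every vector of norm at most $h(y)$, and none of norm greater than $3\sqrt d$.

Call $y$ \emph{aligned} if $\ip{\nu_i(y)}{\nu_j(y)}\ge0$, and \emph{opposed} otherwise. Fix a finite $\frac15$-net of the unit sphere. For opposed $y$, let $u$ be a net point closest to $(\nu_i-\nu_j)/\|\nu_i-\nu_j\|$. Since $1/\sqrt2-1/5>1/2$, we have $\ip{\nu_i}{u}\ge\frac12$ and $\ip{\nu_j}{u}\le-\frac12$.

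Thus $\{q\le\epsilon\}$ splits into $O(k^{2d+2})$ Borel sets on each of which $i$, $j$, $J$, the type and, if needed, $u$ are fixed. We show that each such set $Y$ has volume $\lesssim\omega_d(\epsilon)$.

\emph{Step 2: two scales.} For $y\in Y$, let $t$ be the dyadic number with $t\le h(y)<2t$. In the opposed case, take the hyperplane $H$ of Lemma~\ref{lem:opposed} for $(K_i,K_j,u)$, and an orthonormal basis $e_1,\dots,e_d$ with $e_2,\dots,e_d\in H$. Let $\alpha$ be the least dyadic number in $(0,1]$ such that
\begin{equation}\label{eq:alpha}
(t/\alpha)e_a\in E_J(y)\qquad(a=2,\dots,d).
\end{equation}
In the aligned case, take any fixed orthonormal basis and set $\alpha=1$. In both cases \eqref{eq:alpha} holds and $t\lesssim\alpha\le1$.

Let $Y_{t,\alpha}$ be the part of $Y$ with given $t$ and $\alpha$, and put $\lambda=\log_2(2/\alpha)$. We claim that for every $\rho>0$,
\begin{align}
V(Y_{t,\alpha}\cap\{r\le\rho\})&\lesssim\lambda\,t\rho/\alpha,\label{eq:low}\\
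V(Y_{t,\alpha}\cap\{r\ge\rho\})&\lesssim\lambda^{2d}\,\epsilon^2\rho^{-2}t^{2-d}\alpha^{d-1}.\label{eq:high}
\end{align}

\emph{Step 3: proof of \eqref{eq:low}.} Let $\beta$ be the angle between $\nu_i$ and $\nu_j$. If $r\le\rho$, then $f_i\le f_j\le\rho(1-\cos\beta)/2$. In the aligned case this gives $f_j\le\rho\sin^2\beta$. Since also $f_i<2t\le1$, Lemma~\ref{lem:aligned} proves \eqref{eq:low}.

In the opposed case, the same inequality shows that $y\in D_\rho$. By minimality of $\alpha$, there are $l\in J$ and $v=\pm(2t/\alpha)e_a\in H$ with $f_l(y+v)>2f_l(y)$. As $f_l$ is $1$-Lipschitz, $t\le f_l(y)<2t/\alpha$. The dyadic number $s$ with $s/2\le f_l(y)<s$ satisfies
\[
f_l(y)\le s<f_l(y+v).
\]
There are $O(\lambda)$ possible triples $(l,v,s)$. For a fixed triple, the set $\{f_l\le s\}$ is convex, so the displayed condition holds on a set of length at most $2t/\alpha$ on each line parallel to $v$. By Lemma~\ref{lem:opposed}, the lines that meet $D_\rho$ have measure $\lesssim\rho$. Fubini's theorem gives \eqref{eq:low}.

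\emph{Step 4: proof of \eqref{eq:high}.} For $l\in J$, let $s_l$ be the largest dyadic number not exceeding $\min\{f_l(y),t/\alpha\}$. Then $t\le s_l\le t/\alpha$. So $Y_{t,\alpha}$ splits into at most $\lambda^{2d}$ sets $W$ on which all the $s_l$ are constant.

For one such $W$, apply Lemma~\ref{lem:laplace} with
\[
\Phi=\sum_{l\in J}f_l/s_l,\qquad v_1=te_1,\qquad v_a=(t/\alpha)e_a\quad(a\ge2).
\]
Its hypothesis holds. Indeed, for $y\in W$ we have $f_l(y\pm v_1)-f_l(y)\le t\le s_l$. For $a\ge2$, \eqref{eq:alpha} and the Lipschitz property give $f_l(y\pm v_a)-f_l(y)\le\min\{f_l(y),t/\alpha\}<2s_l$.

Next let $z\in\Delta(y)$. Every summand of $\Phi$ has nonnegative second differences, so $f_l(y+z)+f_l(y-z)\le2f_l(y)+s_l\le3f_l(y)$ for $l\in J$. Convexity then gives $f_l(y\pm z/2)\le2f_l(y)$. Hence $\frac12\Delta(y)\subseteq E_J(y)$. Summing over the sets $W$,
\[
\int_{Y_{t,\alpha}}V(E_J(y))^{-2}dy\lesssim\lambda^{2d}t^{-d}\alpha^{d-1}.
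\]
Where $r\ge\rho$, \eqref{eq:small} gives $V(E_J(y))\lesssim\epsilon t/\rho$. Markov's inequality now yields \eqref{eq:high}.

\emph{Step 5: summation.} We have
\begin{equation}\label{eq:three}
V(Y_{t,\alpha})\lesssim\lambda^{2d}\min\Bigl\{\,t,\ \
(\epsilon^2t^{4-d}\alpha^{d-3})^{1/3},\ \ \epsilon^2t^{-d}\alpha^{d-1}\Bigr\}.
\end{equation}
The first bound is Steiner's formula for $\{0<f_i<2t\}$. The second is the sum of \eqref{eq:low} and \eqref{eq:high} with $\rho^3=\epsilon^2t^{1-d}\alpha^d$. The third is \eqref{eq:high} with $\rho=t$, which covers all of $Y_{t,\alpha}$ because $r\ge h\ge t$.

Let $S_\alpha$ be the sum of the minimum in \eqref{eq:three} over dyadic $t\lesssim\alpha$.
\begin{itemize}
\item For $d\ge5$, the first term increases and the second decreases geometrically along the dyadic $t$. They agree at $t^{d-1}=\epsilon^2\alpha^{d-3}$, so $S_\alpha\lesssim\epsilon^{2/(d-1)}\alpha^{(d-3)/(d-1)}$.
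\item For $d=4$, the second term does not depend on $t$. The first two terms give $S_\alpha\lesssim\epsilon^{2/3}\alpha^{1/3}\log(1/(\epsilon\alpha))$.
\item For $d\le3$, the second term increases and the third decreases geometrically. They agree at $t^{d+2}=\epsilon^2\alpha^d$, so $S_\alpha\lesssim\epsilon^{4/(d+2)}\alpha^{(d-2)/(d+2)}$.
\end{itemize}
For $d\ge3$ the power of $\alpha$ is positive, so $V(Y)\lesssim\sum_\alpha\lambda^{2d}S_\alpha\lesssim\omega_d(\epsilon)$. For $d=2$, the first term also gives $S_\alpha\lesssim\alpha$. Hence $V(Y)\lesssim\sum_\alpha\lambda^4\min\{\epsilon,\alpha\}\lesssim\omega_2(\epsilon)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:approx}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Lambda=\sup_LV(L\setminus M)$, the supremum being over admissible compact convex sets. Lemmas~\ref{lem:cover} and~\ref{lem:dist} give
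\[
\E\Lambda\lesssim k^{2d+2}\sum_{\text{dyadic }\epsilon\le C}\omega_d(\epsilon)\chi(n\epsilon).
\]
The terms with $\epsilon\le1/n$ sum to $O(\omega_d(1/n))$. For $d\ge3$ the exponent of $\epsilon$ in $\omega_d$ is less than $1$, so the remaining terms also sum to $O(\omega_d(1/n))$. For $d=2$ there are $O(\log n)$ remaining terms, each $O(n^{-1}\log^6n)$. In all cases $\E\Lambda\lesssim k^{2d+2}R_d(n)$.

Since $M$ is admissible, $V(\hat M_n)\ge V(M)$. Therefore
\[
V(M\triangle\hat M_n)\le2V(\hat M_n\setminus M)\le2k\Lambda.
\]
For $k=1$, the polytope $P_n$ is convex, is admissible and contains $M$. Hence $V(M\triangle P_n)\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:approx}]
Define admissibility and $\Lambda$ by the exact balls $B(x,\dist(x,M))$. Let $L$ satisfy \eqref{eq:relaxed}, and put $L'=\{y\in L:B(y,\eta)\subseteq L\}$, a compact convex set. For a rejected query $x$ we have $x\notin\operatorname{int}L$, so
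\[
\dist(x,L')\ge\dist(x,L)+\eta\ge\|x-w\|\ge\dist(x,M).
\]
Thus $L'$ is admissible. Convex subsets of $Q$ have surface area at most $2d$, so the coarea formula gives $V(L\setminus L')\le2d\eta$. The parts of $M$ satisfy \eqref{eq:relaxed}. As above, it follows that $V(M\triangle\hat M_{n,\eta})\le2k(\Lambda+2d\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We first show that a query reveals information about at most one of a family of disjoint caps.

\begin{lemma}\label{lem:caps}
Let $K\subseteq Q$ be a convex body with nearest-point map $\pi$. Let $T_a=K\cap\{\ell_a\ge0\}\ne K$ be finitely many pairwise disjoint caps, with each $\ell_a$ affine. Form a convex target $M$ from $K$ by imposing each constraint $\ell_a\le0$ independently with probability $1/2$. Then every strategy, adaptive or not, has average error at least
\[
\frac12\sum_aV(T_a)\,\mathbb P[\text{no query }x\text{ has }\pi(x)\in T_a].
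\]
\end{lemma}
\begin{proof}
The answer to $x$ is determined by the nearest point to $x$ in $M$. If $\pi(x)\in M$, that point is $\pi(x)$. Otherwise $\ell_b(\pi(x))>0$ for an imposed constraint $b$. The nearest point to $x$ in $K\cap\{\ell_b\le0\}$ then satisfies $\ell_b=0$. It lies in $T_b$, hence in no other cap, hence in $M$.

So the answer to $x$ depends only on the random choice for the cap containing $\pi(x)$, if there is one. Conditionally on the whole interaction, the choices for the caps that contain no $\pi(x)$ are still unbiased. Each such cap contributes $V(T_a)/2$ to the expected error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The minimax error is non-increasing in $n$, so we may assume that $n$ is large.

\emph{The body.} Write points of $Q$ as $(x,z)$ with $x=x_*+(\frac14+t)\vartheta$. Here $x_*$ is the center of $[0,1]^{d-1}$, $t\ge-\frac14$, and $\vartheta$ is a unit vector. Let $\mathcal R$ be a nonempty finite set of dyadic numbers $r\le1/16$, and put $\theta=1/|\mathcal R|$. Define a $C^1$ piecewise quadratic function $\varphi$ by
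\[
\varphi(t)=t\ \text{ for }t\le0,\qquad
\varphi''=\theta/r\ \text{ on }(r,2r)\text{ for }r\in\mathcal R,\qquad
\varphi''=0\ \text{ elsewhere}.
\]
Then $1\le\varphi'\le2$, and $G(x)=\varphi(t)$ is convex. Let $K=\{(x,z)\in Q:z\ge G(x)\}$.

\emph{The caps.} For each $r\in\mathcal R$ fix a height $h=h_r\le\theta r/20$, and put $b=b_r=(r/\theta)^{1/2}h^{(d-1)/2}$. Let $G_a$ be the affine function tangent to $G$ at a point $(t_a,\vartheta_a)$ with $t_a\in[4r/3,5r/3]$. Define $T_a=K\cap\{z\le G_a(x)+h\}$. Direct computation gives
\[
G-G_a=\bigl[\varphi(t)-\varphi(t_a)-\varphi'(t_a)(t-t_a)\bigr]
+\tfrac12\varphi'(t_a)(\tfrac14+t)\|\vartheta-\vartheta_a\|^2.
\]
Both terms are nonnegative. The first is convex in $t$ and equals $\theta(t-t_a)^2/(2r)$ on $[r,2r]$. Hence $T_a$ lies over the set
\[
|t-t_a|\le\sqrt{2hr/\theta}<r/3,\qquad\|\vartheta-\vartheta_a\|\le\sqrt{8h},
\]
which has $(d-1)$-dimensional volume $\asymp b$. When both radii are divided by $4$, we have $G-G_a\le h/4$. Thus $V(T_a)\asymp hb$, and $T_a$ lies in the interior of $Q$.

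By spacing the $t_a$ and the $\vartheta_a$, we obtain $\gtrsim r/b$ disjoint caps over $r<t<2r$. Their total volume is $\gtrsim rh$. Caps for different $r$ are disjoint as well.

\emph{The queries that reach a cap.} A query whose nearest point in $K$ belongs to $T_a$ either lies in $T_a$ or lies on an outer normal to the graph of $G$ at a point of $T_a$. In the second case its coordinates are
\[
\bigl(t+s\varphi'(t),\ \vartheta,\ \varphi(t)-s\bigr),\qquad0\le s\le\varphi(t)\le4r.
\]
The Jacobian of this map in $(t,s)$ has absolute value $1+\varphi'(t)^2+s\varphi''(t)\le9$. So all these queries fill a volume $\lesssim(h+r)b\lesssim rb$. If $rb_r\lesssim1/n$ for every $r\in\mathcal R$, then Lemma~\ref{lem:caps} shows that uniform queries give error $\gtrsim\sum_{r\in\mathcal R}rh_r$.

\emph{Choice of parameters.}
\begin{itemize}
\item Take $\mathcal R=\{1/16\}$ and $h=cn^{-2/(d-1)}$, with $c$ so small that there are at least $2n$ caps. Any $n$ queries miss at least half of the caps. The error is $\gtrsim n^{-2/(d-1)}$, even for adaptive queries.
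\item Take $\mathcal R=\{r\}$ with $r\asymp n^{-2/(d+2)}$, and $h=r/20$. Then $rb\asymp1/n$, and the error is $\gtrsim r^2\asymp n^{-4/(d+2)}$. This settles $d=2$ and $d=3$.
\item For $d=4$, let $\mathcal R$ consist of all dyadic numbers in $[n^{-1/4},1/16]$, so that $\theta\asymp1/\log n$. Take $h_r=\theta^{1/3}n^{-2/3}/r$, which is at most $\theta r/20$ for large $n$. Then $rb_r=1/n$, and the error is $\gtrsim\theta^{-2/3}n^{-2/3}\asymp(\log n/n)^{2/3}$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}

\begin{proof}
We have $M\subseteq\check M_n$, so the error is $\int_{Q\setminus M}\mathbb P[y\in\check M_n]\,dy$. Fix $y\in Q\setminus M$ and put $h=\dist(y,M)$.

If $h\ge\tau$, every query in $B(y,\tau/2)$ has $y$ in its counterfactual ball. Such $y$ contribute at most $e^{-cn\tau^d}$ in total.

If $h<\tau$, take $o$ from the rolling condition and consider the ellipsoid
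\[
\{x:\|x-y\|+\|x-o\|<\tau\}\subseteq B(o,\tau)\subseteq Q\setminus M.
\]
Each $x$ in it satisfies $\dist(x,M)\ge\tau-\|x-o\|>\|x-y\|$, so a query at $x$ removes $y$. One semi-axis is $\tau/2$, and the others are $\frac12\sqrt{\tau^2-(\tau-h)^2}\ge\frac12\sqrt{\tau h}$. Therefore
\[
\mathbb P[y\in\check M_n]\le\exp\bigl(-cn\tau^d(h/\tau)^{(d-1)/2}\bigr).
\]

Let $A$ be the set of centers of the open balls of radius $\tau$ in $Q\setminus M$. Every $y$ of the second kind satisfies $\dist(y,A)=\tau-h$. Also $V\{\dist(\cdot,A)<\tau\}\le1$. By Fact~\ref{fact:kneser}, for $0<s<1$,
\[
V\{y\in Q:0<\dist(y,M)\le s\tau\}\le1-(1-s)^d\le d\cdot s.
\]
The probability bound decreases in $h$, so the error is at most
\[
e^{-cn\tau^d}+d\int_0^\infty\exp\bigl(-cn\tau^ds^{(d-1)/2}\bigr)\,\mathrm ds
\lesssim(n\tau^d)^{-2/(d-1)}.
\]

For the lower bound, let $K$ be the closed ball of radius $1/4$ at the center of $Q$. It has $2n$ disjoint caps, each of volume $\asymp n^{-(d+1)/(d-1)}$. Every nonempty closed convex subset of $K$ is $\tau$-rolling for $\tau\le1/8$. Any $n$ queries miss at least $n$ of the caps, so Lemma~\ref{lem:caps} gives error $\gtrsim n^{-2/(d-1)}$.
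\end{proof}

\end{document}
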